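\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathsf E}

\begin{document}
\title[Pricing a network with many users]{Pricing a network with many users: the optimal number of measured reactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A network with $m$ links is shared by $N\ge 2m$ users with fixed routes and unknown concave utility functions. After scaling, the transmission rates are at most $1/N$ and the marginal utilities are at most $1$. Neither smoothness nor strong concavity is assumed. A manager, who knows the routes and the capacities, may quote any prices to any user and observe the exact rate that this user selects.

We find, up to absolute constant factors, the expected number of such reactions needed to solve the network utility maximization problem with a small expected error $\varepsilon$. For a feasible allocation it is $N(1+\ln(1/\varepsilon)/\ln(N/m))$. For link prices, judged by the dual objective function, it is $\min\{m/\varepsilon^2,\,N\ln(1/\varepsilon)/\ln(N/m)\}$, while deterministic pricing methods need $N\ln(1/\varepsilon)$. In particular, if $m\le N^{0.99}$, then a bounded average number of reactions per user suffices for any fixed inverse polynomial accuracy. Only reactions are counted: the methods are centralized, and we do not bound their running time.

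{\it Key words and phrases}: network utility maximization, duality, demand queries, oracle complexity, random sampling, stable committees

\section*{Introduction}
Let $R=(R_1,\dots,R_N)\in\{0,1\}^{m\times N}$ be the routing matrix of a network: the column $R_i\ne0$ indicates the links of user $i$. Let $b\in\mathbb R^m$ be the vector of positive link capacities. The network utility maximization (NUM) problem of Kelly, Maulloo and Tan \cite{Kelly}, with peak rates as in \cite{Low}, is
\begin{equation}\label{num}
u(x)=\sum_{i=1}^N u_i(x^i)\to\max,\qquad Rx\le b,\quad x\in[0,1/N]^N .
\end{equation}
The concave utilities $u_i$ are private, and we assume that their slopes do not exceed $1$. The network learns about them through \emph{reactions}, that is, the rates which the users select at given link prices.

Rokhlin \cite{Rokhlin} proposed to compare pricing methods by the number of individual reactions that they measure. For strongly concave utilities, the estimates of that paper give accuracy $\varepsilon$ in the dual objective after $O(m^2/\varepsilon^2)$ reactions for the stochastic gradient method, and after $O(Nm/\sqrt\varepsilon)$ reactions for the fast gradient method of \cite{Beck}. This raises the question of how many reactions are really necessary.

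We answer it for a manager who may choose both the user and the prices in each measurement. For all $N\ge2m$ and all $\varepsilon$ below an absolute constant, the optimal numbers of reactions have the following orders:
\begin{center}
\def\arraystretch{1.5}
\begin{tabular}{l|c}
\hline
prices, randomized methods & $\min\{m/\varepsilon^2,\ N\ln(1/\varepsilon)/\ln(N/m)\}$\\
\hline
feasible allocation, randomized methods & $N+N\ln(1/\varepsilon)/\ln(N/m)$\\
\hline
prices, deterministic methods & $N\ln(1/\varepsilon)$\\
\hline
\end{tabular}
\end{center}
The term $m/\varepsilon^2$ is the familiar statistical rate. The main point is the other term, which says that a few more reactions per user reduce the error by a power of $N/m$. If $m\le N^{1-a}$, then accuracy $N^{-A}$ costs $O(1+A/a)$ reactions per user on average. By comparison, it takes about $A\log_2N$ reactions to find, to the same accuracy, the valuation of just one user with a linear utility.

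Several earlier results concern high accuracy. The ellipsoid method was applied to the NUM problem in \cite{Vorontsova}. It polls all users $O(m^2\ln(1/\varepsilon))$ times, and the center of gravity method \cite{NY} replaces $m^2$ by $m$. The closest result for nonsmooth problems that we know is due to Dong, Jiang, Lee, Padmanabhan and Ye \cite{Dong}. They minimize a sum of convex functions of $n$ variables in total, tied by known linear equations, with $O(n\ln(n/\varepsilon))$ oracle calls. In our setting this corresponds to $O(N\ln(N/\varepsilon))$ calls. Hannah, Liu, O'Connor and Yin \cite{Hannah} discovered a similar speedup for smooth and strongly convex sums, where the logarithm in the denominator is that of $N$ divided by the condition number. Their matching lower bound is for oblivious methods. Our upper bounds contain no condition number, and our lower bounds cover all adaptive methods.

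We use piecewise linear models on shrinking grids, a classical device of separable programming (see \cite{HS}). A known model is corrected by sampling, as in variance reduction \cite{JZ}. The difficulty is that every user may hide a steep drop of demand between two grid points, and we cannot afford to search for all these drops. As in Clarkson's linear programming algorithm \cite{Clarkson}, a small sample yields a set of price vectors, each of which passes few drops. We then let the users ``elect'' a small committee from this set, using an idea from social choice \cite{Cheng,Jiang}. Two measurements per user, determined by the committee, certify almost all users at every price vector of the set.

Our results concern information only. The randomized method contains steps that we do not know how to perform in polynomial time, and its constants are large. As in \cite{Rokhlin}, the users are price takers and utilities with an infinite slope at zero are excluded.

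\emph{Notation.} Upper indexes denote the components of vectors, $\langle\cdot,\cdot\rangle$ is the scalar product, and $y^+=\max\{y,0\}$. The letter $C$ denotes positive absolute constants, which may change from line to line. We write $A\asymp B$ if $B/C\le A\le CB$.

\section{The main result}\label{sec:main}

\begin{assumption}\label{as:1}
The functions $u_i:[0,1/N]\to\mathbb R$ are continuous and concave, $u_i(0)=0$ and $u_i(x)\le x$.
\end{assumption}

Peak rates $X/N$ and slopes bounded by $B$ reduce to this case, with errors measured in the units of $BX$. The utilities of \cite{Rokhlin}, which have $u_i'(0)\le B$ and $-u_i''\ge N\sigma$, are included with $X=B/\sigma$.

The reaction of user $i$ to a route price $p\ge0$ is an arbitrary fixed selection
\[ d_i(p)\in\arg\max_{0\le x\le 1/N}(u_i(x)-px). \]
Denote the maximal value by $\varphi_i(p)$. The function $d_i$ is nonincreasing and vanishes for $p>1$, and $\varphi_i(p)=\int_p^\infty d_i(y)\,dy\in[0,1/N]$. We put $d_i(p)=1/N$ for $p<0$, so the values of $d_i$ outside $[0,1]$ are known in advance. The dual objective function
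\[ q(\lambda)=\langle b,\lambda\rangle+\sum_{i=1}^N\varphi_i(\langle R_i,\lambda\rangle),\qquad\lambda\in\mathbb R^m_+, \]
is convex, and it does not increase if $\lambda^j$ is replaced by $\min\{\lambda^j,1\}$. Hence its minimum $q^*$ is attained in $\Lambda=[0,1]^m$. Also, $0\le q^*\le q(0)\le1$.

\begin{assumption}\label{as:2}
A method knows $N$, $R$ and $b$. In one measurement it selects a user $i$ and $\lambda\in\mathbb R_+^m$, depending on the previous answers, and observes $d_i(\langle R_i,\lambda\rangle)$.
\end{assumption}

Fix $N$, $m$ and $\varepsilon$. Let $T_{\rm pr}$ be the infimum of $T$ such that some randomized method, for every network and all utilities, makes at most $T$ measurements in expectation and returns $\lambda\ge0$ with $\E q(\lambda)-q^*\le\varepsilon$. Let $T_{\rm det}$ be the same quantity for deterministic methods. Let $T_{\rm al}$ be the same quantity for randomized methods that return a feasible point $x$ of (\ref{num}) with $u(x^*)-\E u(x)\le\varepsilon$, where $x^*$ is optimal.

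We first describe the models of $q$. Let $k\ge12$ be an integer divisible by $3$, and put $\theta=1-1/k$. Fix a \emph{center} $c\in\Lambda$, and put
\[ c_i=\langle R_i,c\rangle,\quad D=\Lambda-c,\quad F(h)=q(c+h)-q(c),\quad \Delta=q(c)-q^*=-\min_DF. \]
Each user has two \emph{sides} $e=(i,\pm)$, corresponding to an increase and a decrease of the route price. Put
\[ h_e=\pm\langle R_i,h\rangle,\qquad g_e(y)=\pm\bigl(d_i(c_i)-d_i(c_i\pm y)\bigr),\quad y\ge0. \]
The functions $g_e$ are nondecreasing and $g_e(0)=0$. With $\overline b=b-\sum_iR_id_i(c_i)$ we have
\[ F(h)=\langle\overline b,h\rangle+\sum_e\int_0^{h_e^+}g_e(y)\,dy,\qquad h\in D. \]

A \emph{grid} assigns to each side $e$ a locally finite partition of $[0,\infty)$ into \emph{cells} $J=[s_J,s'_J]$. The grid is \emph{known} if the reactions at the center and at all endpoints are known. The \emph{jump} and the \emph{weight} of a cell are
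\[ \gamma_J=g_e(s'_J)-g_e(s_J),\qquad w_J=s'_J\gamma_J . \]
Here and below $e$ is the side to which $J$ belongs. A subinterval of a cell has no larger weight. Let $\Pi_J$ be the projection onto $J$, and put
\[ f_J(h)=\int_0^{h_e^+}\bigl(g_e(\Pi_Jy)-g_e(s_J)\bigr)dy,\qquad \ell_J(h)=\gamma_J(h_e-s'_J)^+ . \]
These functions are convex and vanish at $0$. They satisfy
\begin{equation}\label{cell}
0\le\ell_J(h)\le f_J(h)\le\gamma_J(h_e-s_J)^+\le\ell_J(h)+w_J .
\end{equation}
If a cell is divided into parts, then $f_J$ is the sum of the corresponding functions of the parts. Likewise, $F(h)=\langle\overline b,h\rangle+\sum_Jf_J(h)$. The \emph{model} of the grid is
\[ M(h)=\langle\overline b,h\rangle+\sum_J\ell_J(h). \]
It can be computed whenever the grid is known.

For $\alpha>0$, call a grid \emph{$\alpha$-regular} if the first cell of each side has weight at most $\alpha$ and all other cells satisfy $s'_J\le ks_J$. Put $\alpha_J=\alpha$ for the first cells and $\alpha_J=0$ for the others.

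Given such a grid, divide each cell, except the first ones, into $k^2$ equal parts. All resulting endpoints, including $0$, are called \emph{fine points}. The ratio of two consecutive positive fine points is at most $1+1/k\le1/\theta$. A \emph{refinement} is a grid obtained by adding any set of fine points; it is again $\alpha$-regular. To \emph{resolve} a cell $J$ of a refinement means to measure $g_e$ at all fine points of $J$, which takes at most $k^2$ measurements. This replaces $\ell_J$ in the model by $\ell_J+\delta_J\le f_J$, where
\[ \delta_J(h)=\sum_{I}\gamma_{I}\bigl((h_e-s'_{I})^+-(h_e-s'_J)^+\bigr) \]
and $I$ runs over the parts of $J$. Note that $\delta_J$ is a nondecreasing function of $h_e$ with values in $[0,w_J]$. By the same formula, any subdivision can only increase the model.

\begin{lemma}\label{lem:model}
Consider a refinement of an $\alpha$-regular grid, with model $M$. For $h\in D$,
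\begin{gather}
kf_J(h/k)\le\ell_J(h)+\alpha_J,\qquad \theta^{-1}f_J(\theta h)\le\ell_J(h)+\delta_J(h)+\alpha_J,\label{shrink}\\
kF(h/k)-2N\alpha\le M(h)\le F(h).\label{sandwich}
\end{gather}
Moreover, if $M\ge-\Gamma$ on $D$ and $M(h)\le0$, then
\begin{equation}\label{ray}
\sum_{J:\ s'_J\le\theta h_e}w_J\le k\Gamma .
\end{equation}
\end{lemma}
\begin{proof}
Let $0<\rho\le1$. If $s_J\ge\rho s_J'$, then (\ref{cell}) gives $f_J(\rho h)\le\rho\ell_J(h)$. Apply this to $J$ with $\rho=1/k$, and to the parts of $J$ with $\rho=\theta$. This proves (\ref{shrink}) for all cells except the first ones. For those, convexity and (\ref{cell}) give $f_J(\rho h)/\rho\le f_J(h)\le\ell_J(h)+\alpha$. Summation over the cells yields (\ref{sandwich}).

The difference $\ell_J(h)-\ell_J(\theta h)/\theta$ is nonnegative, and it equals $(1/\theta-1)w_J$ if $s'_J\le\theta h_e$. The sum of these differences is $M(h)-M(\theta h)/\theta\le\Gamma/\theta$. This gives (\ref{ray}).
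\end{proof}

The next lemma is a standard uniform law of large numbers. It is the only place where the number of links enters the upper bounds.

\begin{lemma}\label{lem:vc}
Let $(a_l,\psi_l)$, $l=1,\dots,r$, be independent random pairs with finitely many values, where $a_l\in\mathbb R^m$ and $\psi_l:\mathbb R\to[0,1]$ is monotone. Then
\[ \E\sup_{h\in\mathbb R^m}\Bigl|\sum_{l=1}^r\bigl(\psi_l(\langle a_l,h\rangle)-\E\psi_l(\langle a_l,h\rangle)\bigr)\Bigr|\le C\sqrt{mr}. \]
\end{lemma}
\begin{proof}
Let $\xi_l$ be independent random signs. We use the following known bound (see \cite[Section 3]{BBL}): if a family $\mathcal A$ of subsets of $\{1,\dots,r\}$ has Vapnik--Chervonenkis dimension at most $m$, then $\E\max_{A\in\mathcal A}|\sum_{l\in A}\xi_l|\le C\sqrt{mr}$.

By symmetrization it suffices to bound $\E\sup_h|\sum_l\xi_l\psi_l(\langle a_l,h\rangle)|$ for fixed pairs. Changing the signs of some $a_l$, we may assume that all $\psi_l$ are nondecreasing. Since $\psi_l=\int_0^1\mathbf 1\{\psi_l>y\}\,dy$, it remains to check that for each $y$ the sets $A(h)=\{l:\psi_l(\langle a_l,h\rangle)>y\}$ cannot shatter $m+1$ indexes.

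On any $m+1$ indexes there is a nontrivial relation $\sum\beta_la_l=0$. Suppose that $A(h)$ selects exactly those with $\beta_l>0$, and $A(h')$ selects exactly the others. Then $\beta_l\langle a_l,h-h'\rangle>0$ whenever $\beta_l\ne0$, which contradicts the relation.
\end{proof}

The following statement is a weak form of the theorem of Jiang, Munagala and Wang \cite{Jiang} on approximately stable committees. We include a short proof, based on their argument and on the stable lotteries of \cite{Cheng}.

\begin{lemma}\label{lem:committee}
Let $y_1,\dots,y_V$ be real functions with finitely many values on a nonempty set $P$. For any integer $n\ge1$ there is a nonempty $H\subset P$ with $|H|\le n^2$ such that
\[ \#\{e:y_e(h)>\max_Hy_e\}\le3V/n\qquad\text{for every }h\in P. \]
\end{lemma}
\begin{proof}
We may assume that $P$ is finite. Suppose that $h$ and the members of an $n$-tuple $A$ are drawn independently from the same distribution on $P$. By symmetry, $y_e(h)>\max_Ay_e$ with probability at most $1/(n+1)$. The minimax theorem therefore gives a distribution of $A$ such that
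\[ \sum_e\mathsf P\bigl(y_e(h)>\max_Ay_e\bigr)\le V/(n+1)\qquad\text{for every }h\in P. \]
Let $\mu_e$ be a median of $\max_Ay_e$. Then for each $h$ at most $2V/n$ indexes satisfy $y_e(h)>\mu_e$. If $H$ is the union of $n$ independent copies of $A$, then $\mathsf P(\max_Hy_e<\mu_e)\le2^{-n}$. So for some realization of $H$ at most $V/n$ indexes satisfy $\max_Hy_e<\mu_e$.
\end{proof}

We come to the central step, in which $O(N)$ measurements reduce the error by a factor of order $k$.

\begin{lemma}\label{lem:phase}
Let $N\ge k^{44}m$, and let an $\alpha$-regular grid at $c$ be known. With at most $CN$ measurements in expectation one can find $\overline h\in D$ such that
\[ \E q(c+\overline h)-q^*\le C(\Delta/k+N\alpha). \]
\end{lemma}
\begin{proof}
Let $M_0$ be the model of the given grid. Compute
\[ \Gamma=N\alpha-\min_DM_0,\qquad W=k^{16}\Gamma/N. \]
By (\ref{sandwich}), $N\alpha\le\Gamma\le k\Delta+3N\alpha$. The model of every refinement is at least $-\Gamma$ on $D$. Call a cell \emph{heavy} if its weight exceeds $W$, and \emph{light} otherwise. The first cells are light.

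\emph{Step 1: a pilot sample.} If the side $e$ has heavy cells, let $J_e=[s_e,s'_e]$ be the first of them. Let $v_e$ be the largest fine point $y\in J_e$ with
\[ y\,(g_e(y)-g_e(s_e))\le W. \]
Then $s_e\le v_e<s_e'$. For the other sides put $v_e=\infty$. The numbers $v_e$ are used only in the analysis.

Mark the sides independently with probability $k^{-2}$, and resolve $J_e$ for every marked side that has one. This takes at most $2N$ measurements in expectation. Let $M_1$ be the new model, and put
\[ P=\{h\in D:M_1(h)\le0\},\qquad X=\max_{h\in P}\#\{e:\theta^2h_e>v_e\}. \]
The set $P$ is known and contains $0$.

Let $h\in P$, and let $e$ be a marked side with $\theta^2h_e>v_e$. The fine point $v'$ that follows $v_e$ satisfies $v'\le v_e/\theta<\theta h_e$. The new cells inside $[s_e,v']$ have total weight at least
\[ s_e(g_e(v')-g_e(s_e))>Ws_e/v'\ge W/k. \]
By (\ref{ray}), there are at most $k^2\Gamma/W=Nk^{-14}$ such sides. Now apply Lemma \ref{lem:vc} to the $2N$ functions $\mathbf 1\{e\text{ is marked}\}\mathbf 1\{\theta^2h_e>v_e\}$. It gives
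\begin{equation}\label{X}
\E X\le k^2\bigl(Nk^{-14}+C\sqrt{mN}\bigr)\le CNk^{-12}.
\end{equation}

\emph{Step 2: the committee.} Let $y_e(h)$ be the smallest fine point of the side $e$ that is at least $\theta^2h_e$. Apply Lemma \ref{lem:committee} to these $2N$ functions on $P$, with $n=k^4$. On each side add the point $y_e^*=\max_Hy_e$ to the grid. This takes at most $2N$ measurements. Let $M_2\ge M_1$ be the new model. In the rest of the proof, cells are those of this grid.

We say that $h$ \emph{reaches} a cell $J$ if $s_J<\theta^2h_e$. We claim that every $h\in D$ with $M_2(h)\le0$ has two properties:
\begin{itemize}
\item[(i)] the light cells reached by $h$ have total weight at most $2k^{16}\Gamma$;
\item[(ii)] $h$ reaches at most $Y=Nk^{-15}+6Nk^{-4}+k^8X$ heavy cells.
\end{itemize}
By (\ref{ray}), the cells with $s'_J\le\theta h_e$ have total weight at most $k\Gamma$. In particular, at most $Nk^{-15}$ of them are heavy. Any other reached cell contains $\theta h_e$ in its interior, so there is at most one such cell per user. The light ones among them have total weight at most $NW=k^{16}\Gamma$. This proves (i).

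Suppose next that $y_e(h)\le y_e^*\le v_e$. Then every reached cell of the side $e$ lies in $[0,v_e]$. It is thus contained either in a light cell of the original grid or in $[s_e,v_e]$, and in both cases it is light. Since $h\in P$, the inequality $y_e(h)\le y_e^*$ fails for at most $6Nk^{-4}$ sides. Since a finite $v_e$ is a fine point, $y_e^*>v_e$ means that $\theta^2h'_e>v_e$ for some $h'\in H$. This happens for at most $|H|X\le k^8X$ sides, which proves (ii). By (\ref{X}), $\E Y\le CNk^{-4}$.

\emph{Step 3: corrections of the model.} Put $\widehat M_1=M_2$ and $r=\lceil N/k^4\rceil$. For $\tau=1,\dots,k^2$ do the following. Find a minimum point $h_\tau$ of the continuous function $\widehat M_\tau$ on $D$. Let $B_\tau$ be the set of cells reached by $h_\tau$ and by none of $h_1,\dots,h_{\tau-1}$. Let $Z_\tau$ be the total weight of its light cells. Draw $r$ of these light cells $J_1,\dots,J_r$ independently, with probabilities $w_J/Z_\tau$. Resolve them, resolve all heavy cells of $B_\tau$, and put
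\[ \widehat M_{\tau+1}=\widehat M_\tau+\sum_{J\in B_\tau\text{ heavy}}\delta_J+\frac{Z_\tau}{r}\sum_{l=1}^r\frac{\delta_{J_l}}{w_{J_l}} . \]
If $Z_\tau=0$, the draws and the last term are omitted.

We always have $\widehat M_\tau\ge M_2$ and $\widehat M_\tau(0)=0$. Hence $M_2(h_\tau)\le0$, and (i), (ii) apply to every $h_\tau$. The expected number of measurements in this step is therefore at most $k^4(\E Y+r)\le CN$.

The function $\widehat M_\tau$ is an estimate of
\[ M^*_\tau=M_2+\sum_{J\in B_1\cup\dots\cup B_{\tau-1}}\delta_J\le F. \]
Put $\mathcal E=\max_\tau\sup_D|\widehat M_\tau-M_\tau^*|$. We apply Lemma \ref{lem:vc} to each of the $k^2$ samples, conditionally on the past, and use (i):
\begin{equation}\label{err}
\E\,\mathcal E\le Ck^{18}\Gamma\sqrt{m/r}\le Ck^{20}\Gamma\sqrt{m/N}\le C\Gamma/k^2 .
\end{equation}
Comparing $h_\tau$ with a minimum point of $F$, we get
\begin{equation}\label{low}
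M_\tau^*(h_\tau)\le-\Delta+2\mathcal E .
\end{equation}

\emph{Step 4: averaging.} The point $h_\tau$ itself may be poor, because the cells of $B_\tau$ are not yet corrected in $M^*_\tau$. However, each cell causes this problem at most once. Put
\[ \overline h=\frac{\theta^3}{k^2}\sum_{\tau=1}^{k^2}h_\tau\in D. \]
Fix a cell $J$, and let $\ell_{J,\tau}$ be its term in $M_\tau^*$, which is either $\ell_J$ or $\ell_J+\delta_J$. Put $\zeta_\tau=k$ if $J\in B_\tau$, and $\zeta_\tau=\theta^{-2}$ otherwise. Then
\[ \zeta_\tau f_J(h_\tau/\zeta_\tau)\le\ell_{J,\tau}(h_\tau)+\alpha_J . \]
Indeed, for $J\in B_\tau$ this is the first inequality in (\ref{shrink}). If $J$ belongs to an earlier set $B_{\tau'}$, it follows from the second one and $f_J(\theta^2h)\le\theta f_J(\theta h)$. In the remaining case $h_\tau$ does not reach $J$, and the left-hand side is zero.

The point $\overline h$ is a combination of the points $h_\tau/\zeta_\tau$ with coefficients $\theta^3\zeta_\tau/k^2$. Since $\zeta_\tau=k$ at most once, the sum of these coefficients is at most $\theta+1/k=1$. As $f_J$ is convex and $f_J(0)=0$,
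\[ f_J(\overline h)\le\frac{\theta^3}{k^2}\sum_\tau\bigl(\ell_{J,\tau}(h_\tau)+\alpha_J\bigr). \]
Sum over $J$, add the linear term and use (\ref{low}). This gives $F(\overline h)\le\theta^3(-\Delta+2\mathcal E+2N\alpha)$, and so
\[ q(c+\overline h)-q^*=\Delta+F(\overline h)\le3\Delta/k+2\mathcal E+2N\alpha. \]
The lemma now follows from (\ref{err}) and $\Gamma\le k\Delta+3N\alpha$.
\end{proof}

It would be too expensive to build a new regular grid at each center, so we reuse old measurements. Put $\kappa=k/3\ge4$. A \emph{frame} of user $i$ at $c$ consists of an integer $l_i$ and \emph{anchors} $z_{i,l}$, $l\ge l_i$, such that $|z_{i,l}-c_i|\le\kappa^l/2$ and $d_i$ is known at $c_i$ and at all the prices $z_{i,l}\pm\kappa^l$. The prices of level $l$ are at distances between $\kappa^l/2$ and $3\kappa^l/2$ from $c_i$. Thus the frames define a known grid in which $s'_J\le ks_J$ for all cells except the first ones. Put
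\[ \Phi=\sum_{i=1}^N\sum_{l\ge l_i}\kappa^{-l}|z_{i,l}-c_i| . \]

\begin{lemma}\label{lem:frame}
Suppose that frames at $c$ with $\Phi<\infty$ define an $\alpha$-regular grid. Let $h\in D$, $c'=c+\theta h$, $\alpha'\ge\alpha/k$ and $S=q(c)+q(c+h)-2q^*$. Then frames at $c'$ that define an $\alpha'$-regular grid can be obtained deterministically with at most
\[ CN\Bigl(1+\log_\kappa\Bigl(1+\frac{S}{N\alpha}\Bigr)\Bigr)+4(\Phi-\Phi') \]
measurements, where $\Phi'$ is the new value of $\Phi$.
\end{lemma}
\begin{proof}
Put $\rho_i=|\langle R_i,h\rangle|$ and
\[ A_i=\rho_i\Bigl(d_i\bigl(c_i'-\tfrac{\rho_i}{2k}\bigr)-d_i\bigl(c_i'+\tfrac{\rho_i}{2k}\bigr)\Bigr)\ge0. \]
The convex function $t\mapsto q(c+th)-q^*$ maps $[0,1]$ into $[0,S]$. So its subgradients at $t=\theta\pm1/(2k)$ are at most $2kS$ in absolute value. The sum of the $A_i$ is the difference of two such subgradients, whence $\sum_iA_i\le4kS$.

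For each user measure $d_i(c'_i)$. Let $l^0$ be the smallest $l\ge l_i$ with $\kappa^l\ge\rho_i$, and delete the levels below $l^0$. For each $l\ge l^0$ with $|z_{i,l}-c_i'|>\kappa^l/2$, move the anchor to $c_i'$; this takes at most two measurements. The shift of the center increases $\Phi$ by at most $\sum_{l\ge l^0}\rho_i\kappa^{-l}\le2$ per user, and each move of an anchor decreases it by more than $1/2$. Hence the moves take at most $8N+4(\Phi-\Phi')$ measurements in total.

Now add the levels $l^0-1,l^0-2,\dots$ with anchors at $c_i'$, until both first cells of the user have weight at most $\alpha'$. This does not change $\Phi$. After $\nu\ge4$ new levels the first cells have length $\kappa^{l^0-\nu}$. There are two cases.

If $\kappa^{l^0}\le\kappa\rho_i$, this length is at most $\kappa^{1-\nu}\rho_i\le\rho_i/(2k)$. So the weights are at most $\kappa^{1-\nu}A_i$.

Otherwise $l^0=l_i$ and $\rho_i<\kappa^{l_i}/4$. The prices in the new first cells are then within $\kappa^{l_i}/2$ of $c_i$. They are covered by the two old first cells, each of which has a jump of at most $2\alpha\kappa^{-l_i}$. So the new weights are at most $4\alpha\kappa^{-\nu}\le\alpha/k\le\alpha'$.

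In both cases at most $C+\log_\kappa(1+A_i/\alpha')$ levels are added. It remains to sum over $i$, using the concavity of the logarithm and the bound $\sum_iA_i/\alpha'\le4k^2S/\alpha$.
\end{proof}

\begin{theorem}\label{th:1}
There is an absolute constant $\varepsilon_0\in(0,1/2]$ such that, under Assumptions \ref{as:1} and \ref{as:2}, for all $N\ge2m$ and $0<\varepsilon\le\varepsilon_0$,
\begin{align}
T_{\rm pr}&\asymp\min\left\{\frac m{\varepsilon^2},\ \frac{N\ln(1/\varepsilon)}{\ln(N/m)}\right\},\label{Tpr}\\
T_{\rm al}&\asymp N+\frac{N\ln(1/\varepsilon)}{\ln(N/m)},\label{Tal}\\
T_{\rm det}&\asymp N\ln(1/\varepsilon).\label{Tdet}
\end{align}
\end{theorem}

We prove the upper bounds here. The lower bounds are proved in Section \ref{sec:ex}.

\begin{proof}[Proof of the upper bounds]
Start from $c_0=0$ with $l_i=1$ and all anchors at $0$. These frames take $N$ measurements, have $\Phi=0$ and define a $(k/N)$-regular grid. In this proof the lower index of $c_t$ is the number of the step.

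Fix $\beta\in[1/k,1)$ and put $\alpha_t=k\beta^t/N$. At step $t$ we have an $\alpha_t$-regular grid at $c_t$. We select a vector $h_t$, put $c_{t+1}=c_t+\theta h_t$, and update the frames by Lemma \ref{lem:frame}. The terms $4(\Phi-\Phi')$ have a nonpositive sum over the steps. Let $\Delta_t=q(c_t)-q^*$ and $\Delta_t'=q(c_t+h_t)-q^*$. Then $\Delta_0\le1$ and, by convexity,
\begin{equation}\label{rec}
\Delta_{t+1}\le\Delta_t/k+\theta\Delta_t' .
\end{equation}

\emph{Deterministic prices.} Take $k=12$ and $\beta=23/24$. Let $kh_t$ be a minimum point of the current model on $D$; it is found by linear programming. By (\ref{sandwich}), $\Delta'_t\le\theta\Delta_t+2\beta^t$. Then (\ref{rec}) gives $\Delta_{t+1}\le\frac{133}{144}\Delta_t+2\beta^t$, and by induction $\Delta_t\le60\beta^t$. In particular, the ratio $S/(N\alpha_t)$ in Lemma \ref{lem:frame} is bounded. Hence $T_{\rm det}\le CN\ln(1/\varepsilon)$.

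\emph{Randomized prices.} We first show that
\begin{equation}\label{up}
T_{\rm pr}\le CN\left(1+\frac{\ln(1/\varepsilon)}{\ln(N/m)}\right).
\end{equation}
If $N/m$ is bounded by an absolute constant, this follows from the deterministic bound. Otherwise let $k$ be the largest multiple of $3$ with $k^{44}\le N/m$; we may assume that it is large. Take $\beta=k^{-1/2}$, and let $h_t$ be given by Lemma \ref{lem:phase}.

Suppose that $\E\Delta_t\le k^2\beta^t$, which is true for $t=0$. Then $\E\Delta_t'\le Ck\beta^t$, and (\ref{rec}) gives $\E\Delta_{t+1}\le Ck\beta^t\le k^2\beta^{t+1}$ for large $k$. So these bounds hold for all $t$, and $\E S/(N\alpha_t)\le Ck$. By Lemmas \ref{lem:phase}, \ref{lem:frame} and Jensen's inequality, the first $t\ge1$ steps take at most $CNt$ measurements in expectation. Taking $t=4+\lceil2\ln(1/\varepsilon)/\ln k\rceil$, we get (\ref{up}).

Next, draw $n=\lceil Cm/\varepsilon^2\rceil$ users independently and uniformly, and multiply their reactions by $N/n$. They form a network of $n$ users that satisfies Assumption \ref{as:1}. Let $\widehat q$ be its dual function. Lemma \ref{lem:vc}, applied to the functions $N\varphi_i(p^+)$, gives $\E\sup_\Lambda|\widehat q-q|\le\varepsilon/4$ if $C$ is large. Minimizing $\widehat q$ to accuracy $\varepsilon/2$ by (\ref{up}), we obtain $T_{\rm pr}\le Cm/\varepsilon^2$.

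If $\varepsilon^{-2}\ge N/m$, the fraction in (\ref{up}) is at least $1/2$. If $\varepsilon^{-2}<N/m$, then $m/\varepsilon^2\le2N\ln(1/\varepsilon)/\ln(N/m)$, because $y/\ln y$ increases for $y\ge4$. In both cases we get the upper bound in (\ref{Tpr}).

\emph{Allocations.} Reactions may be discontinuous, so we smooth them. Let $\widetilde d_i$ be the piecewise linear interpolation of $d_i$ at the nonnegative multiples of $\varepsilon$. One of its values takes two measurements. It is Lipschitz with constant $1/(N\varepsilon)$ and vanishes on $[2,\infty)$. Put
\[ \widetilde q(\lambda)=\langle b,\lambda\rangle+\sum_{i=1}^N\int_{\langle R_i,\lambda\rangle}^\infty\widetilde d_i(p)\,dp. \]
The proof of (\ref{up}) used only that the reactions are nonincreasing, take values in $[0,1/N]$ and vanish for $p>1$. So it applies to the functions $\widetilde d_i(2p)$. Within the required number of measurements we thus find $\lambda\ge0$ for which $G=\widetilde q(\lambda)-\min\widetilde q$ satisfies $\E G\le\varepsilon^3$.

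Put $p_i=\langle R_i,\lambda\rangle$ and measure all $y^i=\widetilde d_i(p_i)$. Return a maximizer $x$ of $\sum_ix^i$ subject to $0\le x\le y$, $Rx\le b$. This point is feasible, and it remains to estimate its utility.

The rate $y^i$ lies between the reactions to two prices that are within $\varepsilon$ of $p_i$. By concavity, $u_i(z)-u_i(y^i)\le p_i(z-y^i)+\varepsilon/N$ for all $z\in[0,1/N]$. Hence
\[ u(x^*)-u(y)\le\langle\lambda,b-Ry\rangle+\varepsilon. \]
If $\lambda$ is multiplied by $1-\varepsilon^2$, only the users with $p_i\le4$ contribute to the change of $\widetilde q$. By the Lipschitz property,
\[ -G\le\widetilde q((1-\varepsilon^2)\lambda)-\widetilde q(\lambda)\le-\varepsilon^2\langle\lambda,b-Ry\rangle+8\varepsilon^3. \]
Since the slopes of the utilities are at most $1$, we have $u(y)-u(x)\le Q:=\sum_i(y^i-x^i)$. By linear programming duality, $Q=\sum_iy^i\mu_i-\langle b,\mu\rangle$ for some $\mu\in\mathbb R^m_+$, where $\mu_i=\min\{1,\langle R_i,\mu\rangle\}$. Therefore
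\[ -G\le\widetilde q(\lambda+\varepsilon^2\mu)-\widetilde q(\lambda)\le\varepsilon^2\langle b,\mu\rangle-\sum_i\int_{p_i}^{p_i+\varepsilon^2\mu_i}\widetilde d_i(p)\,dp\le-\varepsilon^2Q+\varepsilon^3. \]
Together these inequalities give $u(x^*)-\E u(x)\le2\E G/\varepsilon^2+10\varepsilon\le12\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/12$, we get the upper bound in (\ref{Tal}).
\end{proof}

For the strongly concave utilities of \cite{Rokhlin}, accurate prices already induce an accurate allocation. The proof of Theorem 1 in that paper shows that, in the original units, the reactions to $\lambda$ differ from $x^*$ by at most $(2(q(\lambda)-q^*)/\sigma)^{1/2}$ in the $\ell_1$-norm. So by (\ref{up}), after $T\ge CN$ measurements in expectation, the expected constraint violation and utility loss are at most $(m/N)^{T/(CN)}$, in the units of $B/\sigma$ and $B^2/\sigma$ respectively.

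\section{Examples}\label{sec:ex}
The three examples below prove the lower bounds of Theorem \ref{th:1}. We may assume that the returned prices belong to $\Lambda$.

In the first two examples each link has $n=\lfloor N/m\rfloor\ge2$ users of its own, whose route is this single link. Note that $nm\ge N/2$. All users not mentioned explicitly have the utility $-x$ and never transmit. Then $q(\lambda)=\sum_jq_j(\lambda^j)$. The utilities are random, and we consider a method with at most $T$ expected measurements and expected error at most $\varepsilon$.

\begin{example}\label{ex:1}
Let $\varepsilon\le1/56$ and $r=\min\{n,\lfloor(56\varepsilon)^{-2}\rfloor\}$. On each link form $r$ groups of $s=\lfloor n/r\rfloor$ users, and put $b^j=sr/(2N)$. For each group an independent fair coin decides whether its members have the utility $x$ or $-x$. If the link $j$ has $r/2+U_j$ groups of the first kind, then
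\[ q_j(\lambda^j)-\min q_j=\frac sN\,(U_j^+-\lambda^jU_j),\qquad0\le\lambda^j\le1. \]
Let each measurement disclose the coin of the corresponding group. Denote by $T_j$ the expected number of measurements on the link $j$, and by $V_j$ the conditional expectation of $U_j$ when the method stops. Then $V_j$ is a stopped symmetric random walk with steps $\pm1/2$, so $\E V_j=0$ and $\E V_j^2\le T_j/4$. Hence
\[ \E(\lambda^jU_j)\le\E V_j^+\le\tfrac14\sqrt{T_j}. \]
Khintchine's inequality gives $\E U_j^+\ge\frac14\sqrt{r/3}$. Summing over the links, we get
\[ \varepsilon\ge\frac{sm}{4N}\left(\sqrt{r/3}-\sqrt{T/m}\right). \]
Here $sm\ge N/(4r)$. If $T\le mr/12$, the right-hand side exceeds $1/(56\sqrt r)\ge\varepsilon$, which is impossible. Thus
\begin{equation}\label{lb1}
T_{\rm pr}\ge\min\{N,m/\varepsilon^2\}/C .
\end{equation}

For allocations take all capacities equal to $1$, and toss a separate coin for each of the $N$ users. Any rate assigned to an unmeasured user loses $1/(2N)$ in expectation. Hence
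\begin{equation}\label{lb2}
T_{\rm al}\ge(1-2\varepsilon)N .
\end{equation}
\end{example}

In the next two examples $\psi:\mathbb R\to[0,1]$ is a smooth function that equals $1$ on $[-1/2,1/2]$, vanishes outside $(-1,1)$, and has $|\psi'|\le3$.

\begin{example}\label{ex:2}
Here each digit of the optimal price is a sum of bits held by different users. Fix an integer $L\ge1$ and put $\rho_l=(12n)^{-l}/4$. We define a tree of open intervals, in which the intervals of level $l$ have radius $\rho_l$. The root has level $0$ and center $1/2$. An interval of level $l<L$ with center $z$ has $n$ children, with centers
\[ z+2\rho_{l+1}S,\qquad S=0,\dots,n-1. \]
The children are disjoint and lie within $\rho_l/6$ of $z$.

The following construction is made independently on every link, with $b^j=n/(2N)$. For each interval $I$ of level less than $L$, with center $z_I$ and radius $\rho_I$, user $i$ holds a bit $\omega_{i,I}\in\{0,1\}$. The bits of the first user of the link are zero, and all other bits are independent and fair. Put
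\[ Nd_i(p)=1-p+\sum_I\omega_{i,I}\,\frac{\rho_I}{6}\,\psi\Bigl(\frac{p-z_I}{\rho_I}\Bigr),\qquad0\le p\le1. \]
At any point at most one term of the sum has a nonzero derivative, so $-3/2\le Nd_i'\le-1/2$. Thus $d_i$ is the reaction for the utility with $u_i(0)=0$, $u_i'=d_i^{-1}$. This utility is smooth, $u_i'(0)=1$ and $2N/3\le-u_i''\le2N$. It is therefore of the kind considered in \cite{Rokhlin}.

Call the root \emph{true}. If $I$ is true, call its child with the number $S=\sum_i\omega_{i,I}$ true. Let $\lambda^{*,j}$ be the center of the true interval of level $L$. Since $\rho_l/6=2n\rho_{l+1}$, the users of the link satisfy
\[ N\sum_id_i(\lambda^{*,j})=n(1-\lambda^{*,j})+n(\lambda^{*,j}-1/2)=Nb^j. \]
So $\lambda^*$ is the optimal price vector, and the reactions to it form the optimal allocation.

Let a measurement of user $i$ at the price $p$ disclose the bits $\omega_{i,I}$ for all $I\ni p$; they determine the answer. We claim that one measurement discloses, in expectation, at most two new random bits of true intervals. Let $I_1\supset I_2\supset\cdots$ be the intervals containing $p$ for which the bit of user $i$ is still undisclosed. Given the past and all other bits, these bits are independent and fair. For $I_r$ to be true, each of the bits of $I_1,\dots,I_{r-1}$ must take one prescribed value. This has probability at most $2^{1-r}$, and summation over $r$ proves the claim.

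Both kinds of methods produce a vector $\lambda\in\Lambda$ with
\begin{equation}\label{close}
\E\sum_{j=1}^m(\lambda^j-\lambda^{*,j})^2\le4N\varepsilon\le8nm\varepsilon .
\end{equation}
For a pricing method this follows from $q_j''\ge n/(2N)$. For an allocation method put $\lambda^j=1-Nx^i$, where $i$ is the first user of the link $j$. This user has $x^{*,i}=(1-\lambda^{*,j})/N$, and strong concavity gives $u(x^*)-u(x)\ge\sum_j(\lambda^j-\lambda^{*,j})^2/(3N)$ for feasible $x$.

Suppose that $\varepsilon\le(12n)^{-2L-2}$, so that $\varepsilon\le\rho_L^2/(16n)$. By (\ref{close}), the expected number of links for which $\lambda^j$ belongs to the true interval of level $L$ is at least $m/2$. After the method stops, measure all users once more at $\lambda$. On each of these links all $(n-1)L$ random bits of true intervals are then disclosed. By the claim,
\[ 2(T+N)\ge\frac m2(n-1)L\ge\frac{NL}8 . \]
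Taking the largest admissible $L$, we get
\begin{equation}\label{lb3}
\min\{T_{\rm pr},T_{\rm al}\}\ge\frac{N\ln(1/\varepsilon)}{32\ln(12n)}-2N .
\end{equation}
If no $L\ge1$ is admissible, the right-hand side is negative and (\ref{lb3}) holds trivially.

Note that $\ln(12n)\le C\ln(N/m)$. So (\ref{lb2}) and (\ref{lb3}) give the lower bound in (\ref{Tal}). If $m/\varepsilon^2\le N$, the lower bound in (\ref{Tpr}) follows from (\ref{lb1}). Otherwise (\ref{lb1}) gives $N\le CT_{\rm pr}$, and it follows from (\ref{lb3}).
\end{example}

\begin{example}\label{ex:3}
Against a deterministic method we use a resisting oracle in the sense of \cite{NY}. For $N<4$ the lower bound in (\ref{Tdet}) follows from (\ref{Tpr}), so let $N\ge4$. All users use only the first link, and $b^1=1/2$.

We answer the measurements in stages $l=0,1,\dots$, with $\lfloor N/4\rfloor$ measurements in each. At the start of stage $l$ we have an open interval $I_l$ with center $z_l$ and radius $\rho_l=24^{-l}/4$, and provisional reactions $d_i$, such that:
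\begin{itemize}
\item the $d_i$ agree with all previous answers, and $\sum_id_i(z_l)=1/2$;
\item $-3/2\le Nd_i'\le-1/2$ on $[0,1]$, and $Nd_i'=-1$ on $I_l$;
\item at most $N/4$ of the previous measurements were made at prices in $I_l$.
\end{itemize}
Initially $Nd_i(p)=1-p$ and $z_0=1/2$. During the stage we answer according to the provisional reactions. At its end, $N'\ge N/2$ users have never been measured in $I_l$.

Two continuations agree with all the answers. In the first, the reactions are unchanged and $z_{l+1}=z_l$. In the second, we add
\[ \frac{\rho_l}{12N'}\,\psi\Bigl(\frac{p-z_l}{\rho_l}\Bigr) \]
to the reactions of these $N'$ users, and $z_{l+1}=z_l+\rho_l/12$. Both continuations preserve the first two conditions. Their intervals $I_{l+1}$ are disjoint subsets of $I_l$, so one of them also satisfies the third condition. We select that one.

If the method stops in stage $l$, both continuations are still possible. For one of them the returned price is at distance at least $\rho_{l+1}$ from the optimal one, and the error is at least $\rho_{l+1}^2/4$. Hence $\rho_{l+1}^2\le4\varepsilon$, and for small $\varepsilon$ the number of measurements is at least $l\lfloor N/4\rfloor\ge N\ln(1/\varepsilon)/C$. This completes the proof of Theorem \ref{th:1}.
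\end{example}

\section{Conclusion}
For $N\ge2m$ users with fixed routes, bounded rates and concave utilities of bounded slope, we found the order of the number of exact reactions needed to price the links and to allocate their capacities. A sample of users is enough for pricing until the accuracy reaches the order $\sqrt{m/N}$. Beyond this point, every $O(N)$ further reactions reduce the error by a power of $N/m$, and no method does better. In this range randomization saves a factor of order $\ln(N/m)$ over deterministic pricing. We do not know whether the randomized bounds can be attained in polynomial time, or by a rule in which each link uses only its own traffic.

\begin{thebibliography}{99}
\bibitem{Beck} A.~Beck, A.~Nedi\'c, A.~Ozdaglar, M.~Teboulle. An $O(1/k)$ gradient method for network resource allocation problems. \emph{IEEE Trans. Control Netw. Syst.}, 1:64--73, 2014.
\bibitem{BBL} S.~Boucheron, O.~Bousquet, G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375, 2005.
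\bibitem{Cheng} Y.~Cheng, Z.~Jiang, K.~Munagala, K.~Wang. Group fairness in committee selection. In \emph{Proc. ACM Conference on Economics and Computation}, 2019.
\bibitem{Clarkson} K.\,L.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42:488--499, 1995.
\bibitem{Dong} S.~Dong, H.~Jiang, Y.\,T.~Lee, S.~Padmanabhan, G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.
\bibitem{Hannah} R.~Hannah, Y.~Liu, D.~O'Connor, W.~Yin. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786, 2018.
\bibitem{HS} D.\,S.~Hochbaum, J.\,G.~Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM}, 37:843--862, 1990.
\bibitem{Jiang} Z.~Jiang, K.~Munagala, K.~Wang. Approximately stable committee selection. In \emph{Proc. ACM Symposium on Theory of Computing}, 2020. arXiv:1910.14008.
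\bibitem{JZ} R.~Johnson, T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{Advances in Neural Information Processing Systems 26}, pages 315--323, 2013.
\bibitem{Kelly} F.\,P.~Kelly, A.\,K.~Maulloo, D.\,K.\,H.~Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{J. Oper. Res. Soc.}, 49:237--252, 1998.
\bibitem{Low} S.\,H.~Low, D.\,E.~Lapsley. Optimization flow control, I: basic algorithm and convergence. \emph{IEEE/ACM Trans. Netw.}, 7:861--874, 1999.
\bibitem{NY} A.\,S.~Nemirovsky, D.\,B.~Yudin. \emph{Problem complexity and method efficiency in optimization}. Wiley, 1983.
\bibitem{Rokhlin} D.\,B.~Rokhlin. Resource allocation in communication networks with large number of users: the stochastic gradient descent method. arXiv:1905.04382, 2019.
\bibitem{Vorontsova} E.\,A.~Vorontsova, A.\,V.~Gasnikov, P.\,E.~Dvurechensky, A.\,S.~Ivanova, D.\,A.~Pasechnyuk. Numerical methods for the resource allocation problem in a computer network (in Russian). arXiv:1909.13321, 2019.
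\end{thebibliography}
\end{document}
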